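# Convergence of controlled simulated annealing with finitely many particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molin, Ringh, Schauer and Sharma showed that an annealing diffusion can be cooled arbitrarily fast when it is steered by a suitable velocity field. They proposed to replace this intractable field by velocities computed from discrete optimal transport among $n$ particles. We prove that the resulting algorithm converges. On bounded time intervals it follows the Gibbs curve with an error polynomially small in $1/n$ and in the update interval $h$, with no relation imposed between the two. If the global minimizer is unique and non-degenerate, a fixed finite population converges to it with high probability under every sufficiently *fast* cooling schedule, given fine enough update times. Finally, the algorithm follows the curve at a cost polynomial in the final inverse temperature, even on potentials where uncontrolled annealing needs exponential time. The main tool is an inequality bounding the cost of transporting a point cloud to a reweighting of itself linearly in its distance from the Gibbs measure.

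**Contents.** 1 Introduction · 2 Background · 3 Following the Gibbs curve with finitely many particles · 4 Convergence to the global minimizer under fast cooling · 5 Controlled annealing at polynomial cost · A Deferred proofs

## 1 Introduction

Simulated annealing looks for a global minimizer of $U\colon\mathbb R^d\to\mathbb R$ by running the diffusion
$$dX_t=-\nabla U(X_t)\,dt+\sqrt{2/\beta(t)}\,dW_t \tag{1.1}$$
while the inverse temperature $\beta(t)$ increases. The law of $X_t$ lags behind the Gibbs curve $\mu_t\propto e^{-\beta(t)U}$, and the classical convergence theorem allows $\beta$ to grow only logarithmically [6].

Molin, Ringh, Schauer and Sharma [13] remove the lag by adding to the drift a field $v_t$ that solves $\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0$. Since $v_t$ cannot be computed, they propose a particle algorithm. Every $h$ units of time it reweights $n$ particles towards the next temperature, solves the transport problem from the particles to their reweighting, and steers each particle towards the barycentre of its targets. The theory in [13] covers the ideal process and a single transport step with independent inputs. The algorithm itself is assessed by experiment.

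In this work we prove that the algorithm does what it was designed to do.

1. *It follows the Gibbs curve.* For any cooling schedule, the error on a bounded time interval is $O((\sqrt h+n^{-1/(d\vee2)})^\theta)$ for some $\theta>0$ (Theorem 3.1). The limits $h\to0$ and $n\to\infty$ may be taken in any order.
2. *It finds the global minimizer.* With $n$ fixed, all particles converge to the minimizer with high probability (Theorem 4.1). The classical upper bound on the cooling rate is replaced by a lower bound. The particles may also start in a suboptimal well (Corollary 5.5).
3. *It can be exponentially faster than (1.1).* Following the curve to inverse temperature $B$ has cost polynomial in $B$ (Theorem 5.1), uniformly over a class of potentials on which (1.1) may need time $e^{cB}$ (Example 5.4).

The obstacle is the passage to barycentres, which destroys variance. The loss in one update is at most the squared transport distance. For a smooth density this is of order $h^2$, but for a fixed point cloud it is of order $h$ times a quantity measuring the gaps in the cloud. The losses therefore do not disappear as $h\to0$. They also feed back, since the gaps are produced by the algorithm.

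We show that the squared distance is essentially at most $h$ times the current error in the Wasserstein distance $\mathcal W_1$ (Proposition 3.3). The loss is measured by test functions with two derivatives, and $\mathcal W_1$ by test functions with one. The Langevin noise supplies the missing derivative, and the estimate closes.

### 1.1 Related work

The transport step is the ensemble transform of Reich [16], who proved that one step is consistent; see also [13, Proposition 5.1]. Myers, Thiery, Wang and Bui-Thanh [14] proved consistency for a fixed finite sequence of temperatures, assuming regularity of the transport maps. Corenflos et al. [7] analysed an entropic version, again over a fixed number of steps. These results do not control the losses when the number of updates is arbitrarily large compared with $n$.

Taghvaei, de Wiljes, Mehta and Reich [18] use the same linear program to approximate the gain of the feedback particle filter, and Aubert [2] extends the control of [13] to swarm gradient dynamics. The recent quantitative theory of transport ensemble filters [11] concerns Lipschitz update maps and excludes transforms of the present kind. We know of no earlier convergence theorem for the algorithm of [13], nor of an error bound for the ensemble transform that is uniform as the step size tends to zero.

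Among other particle methods, global convergence is known for consensus-based optimization [10], and polynomial dependence on the inverse temperature is known for annealed importance sampling [1]. The latter method carries weights, whereas the particles here have to move between the wells.

We borrow several techniques. Unnormalized particle measures come from Feynman–Kac theory [9]. We also use Lasry–Lions regularization [12], the Lyapunov approach to Poincaré inequalities [3], a Fourier bound for empirical measures [4], and a Grönwall argument with a decaying exponent in the style of Yudovich [20]. Proposition 3.3 can be read as a substitute, for discrete measures, of the comparison between $\mathcal W_2$ and the $\dot H^{-1}$ norm [15].

### 1.2 Outline

Section 2 fixes notation and states the algorithm. Section 3 proves the transport inequality and convergence on bounded time intervals. Section 4 continues to zero temperature. Section 5 treats the dependence on the temperature and general initial laws. Two routine estimates are proved in Appendix A.

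## 2 Background

### 2.1 Notation

We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\eta(f)=\int f\,d\eta$. The Dirac mass at $x$ is $\boldsymbol\delta_x$, the centred Gaussian law with covariance $s^2I$ is $\mathcal N_s$, and $\zeta\sim\mathcal N_1$. For functions, let
$$\|f\|_{(1)}=|f(0)|+\operatorname{Lip}f,\qquad \|f\|_{(2)}=|f(0)|+|\nabla f(0)|+\operatorname{Lip}\nabla f.$$
For signed measures, let
$$\|\eta\|_{-j}=\sup_{\|f\|_{(j)}\le1}\eta(f),\qquad \|\eta\|_{\rm BL}=\sup_{|f|\le1,\ \operatorname{Lip}f\le1}\eta(f),\qquad \tau_R(\eta)=\int_{|x|>R}\langle x\rangle^4\,d|\eta|.$$
For probability measures, $\|\rho-\mu\|_{-1}=\mathcal W_1(\rho,\mu)$.

Fix a smooth compactly supported $\chi\colon\mathbb R^d\to[0,1]$ equal to $1$ on the unit ball, and put $\chi_R=\chi(\cdot/R)$ for $R\ge1$. Let $j\in\{1,2\}$ and $p\in[0,2]$. If $|\nabla^if|\le\langle x\rangle^{p+j-i}$ for $0\le i\le j$, then $\|\chi_Rf\|_{(j)}\le CR^p$, and hence
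$$|\eta(f)|\le CR^p\|\eta\|_{-j}+\tau_R(\eta). \tag{2.1}$$

### 2.2 Optimal transport between discrete measures

Let $\rho,\nu$ be probability measures on a finite set $S\subset\mathbb R^d$. By Kantorovich duality [19, Theorem 5.10], there is $u\colon S\to\mathbb R$ such that
$$\mathcal W_2^2(\rho,\nu)=\nu(u)-\rho(u^c),\qquad u^c(x):=\max_{y\in S}\big(u(y)-|x-y|^2\big). \tag{2.2}$$
Every optimal plan is supported on pairs $(x,y)$ for which $y$ attains this maximum. We also use [19, Theorem 6.15]:
$$\mathcal W_2^2(\rho,\nu)\le2\int|x|^2\,d|\rho-\nu|. \tag{2.3}$$

### 2.3 Controlled annealing with $n$ particles

A cooling schedule is a non-decreasing $C^1$ function $\beta\colon[0,\infty)\to(0,\infty)$. For a fixed $\omega\ge0$, let
$$\mu_t(dx)\propto e^{-\beta(t)U(x)-\omega|x|^2/2}\,dx,\qquad b_t(x)=-\nabla U(x)-\omega x/\beta(t).$$
The setting of [13] is $\omega=0$. The case $\omega>0$ is tempering with a Gaussian prior.

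Fix update times $0=t_0<t_1<\dots$ tending to infinity, with $h_k:=t_{k+1}-t_k\le h\le1$. Write $\beta_k=\beta(t_k)$ and $\delta_k=\beta_{k+1}-\beta_k$.

**Algorithm 2.1** ([13, Section 5.2]). Draw $X_0^1,\dots,X_0^n$ independently from $\mu_0$. For $k=0,1,\dots$:

1. Form $\rho_k=\frac1n\sum_i\boldsymbol\delta_{X_k^i}$ and its reweighting $\nu_k=e^{-\delta_kU}\rho_k/\rho_k(e^{-\delta_kU})$.
2. Measurably select a matrix $G\ge0$ minimizing $\sum_{ij}G_{ij}|X_k^i-X_k^j|^2$, with row sums $1$ and column sums $e^{-\delta_kU(X^j_k)}/\rho_k(e^{-\delta_kU})$. Set $Y_k^i=\sum_jG_{ij}X_k^j$ and $V_k^i=(Y_k^i-X_k^i)/h_k$.
3. With independent Brownian motions $W^i$, set $X^i_{k+1}=X^i(t_{k+1})$, where
$$X^i(t)=X_k^i+(t-t_k)V_k^i+\int_{t_k}^tb_{\underline s}(X^i(\underline s))\,ds+\int_{t_k}^t\sqrt{2/\beta(\underline s)}\,dW_s^i. \tag{2.4}$$

Here $\underline s\in[t_k,s]$ is the most recent point of a deterministic Euler–Maruyama grid, or $\underline s=s$ for exact integration. We write $\mathbb E_k$ for the conditional expectation at time $t_k$.

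The transport cost splits as
$$\mathcal C_k:=\mathcal W_2^2(\rho_k,\nu_k)=\frac1n\sum_i|Y_k^i-X_k^i|^2+\frac1n\sum_{ij}G_{ij}|X_k^j-Y_k^i|^2. \tag{2.5}$$

We will always have $U\ge0$. For the analysis, put $z_0=1$ and $z_{k+1}=z_k\rho_k(e^{-\delta_kU})$, and define the unnormalized measures
$$\gamma_k=z_k\rho_k,\qquad m_k=e^{-(\beta_k-\beta_0)U}\mu_0=m_k(1)\,\mu_{t_k}.$$
Then $z_{k+1}\le z_k\le1$, the value $z_{k+1}$ is known at time $t_k$, and
$$z_{k+1}\nu_k=e^{-\delta_kU}\gamma_k\le\gamma_k. \tag{2.6}$$
The sampling errors are $M_0=\gamma_0-\mathbb E\gamma_0$ and $M_{k+1}=\gamma_{k+1}-\mathbb E_k\gamma_{k+1}$.

## 3 Following the Gibbs curve with finitely many particles

We show that the empirical measure converges to the Gibbs curve under the following assumption.

**Assumption 1.** The function $U\ge0$ is $C^2$, and there are constants $A$ and $q$ with $|\nabla^jU|\le A\langle x\rangle^{q-j}$ for $j=0,1,2$. Moreover, one of the following holds.

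- (a) $\omega=0$, $q=2$, $\min U=0$, and $x\cdot\nabla U(x)\ge|x|^2/A$ for $|x|\ge A$.
- (b) $\omega>0$ and $0\le q<2$.

Case (a) consists of the assumptions on $U$ in [13] together with a bounded Hessian. It includes the double-well and Rastrigin potentials used there. We assume nothing about $v_t$. Put $d_*=d\vee2$ and
$$\varepsilon=\sqrt h+n^{-1/d_*}.$$

**Theorem 3.1.** *Let Assumption 1 hold, let $\beta$ be any cooling schedule, and let $T<\infty$. There are $C,\theta>0$, independent of $n$ and of the time grids, such that*
$$\max_{t_k\le T}\ \mathbb E\Big[1\wedge\big(\mathcal W_1(\rho_k,\mu_{t_k})+\|\rho_k-\mu_{t_k}\|_{-2}\big)\Big]\le C\varepsilon^\theta.$$
*In case (b), $\theta$ can be any number in $(0,1)$.*

Since $\mu_t$ has a bounded density, every measure on $n$ points is at $\mathcal W_1$-distance at least $cn^{-1/d}$ from it. So in case (b), for $d\ge2$, the exponent of $n$ is arbitrarily close to the best possible.

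In this section, constants $c,C>0$ may depend on $d,U,\omega,\beta,T$, and all times lie in $[0,T]$.

### 3.1 The transport cost in the one-dimensional case

The following computation is for orientation only. Fix particles $x_1<\dots<x_n$ with empirical measure $\rho$, and let $J_i=\frac1n\sum_{j\le i}(U(x_j)-\rho(U))$. As $\delta_k\to0$, the optimal plan moves the signed mass $\delta_kJ_i+o(\delta_k)$ from $x_i$ to $x_{i+1}$. Hence
$$\mathcal C_k=\delta_k\sum_i|J_i|(x_{i+1}-x_i)^2+o(\delta_k).$$
The cost is of first order in the step, and it is small only if the gaps are small.

Where the flow is to the right, $V^i_k$ tends to $\beta'nJ_i(x_{i+1}-x_i)$. This is roughly $v_t(x_i)$ times a normalized spacing, which does not concentrate for independent samples. A proof that is uniform in $h$ therefore cannot rest on the approximation $V^i_k\approx v_t(X^i_k)$.

### 3.2 The transport cost in the general case

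In weak form, the continuity equation reads $\mu_t(v_t\cdot\nabla w)=-\beta'(t)\operatorname{Cov}_{\mu_t}(w,U)$. In place of a growth bound on $v_t$, we prove a bound on this covariance.

**Lemma 3.2.** *If $\|w\|_{(2)}<\infty$, then $|\operatorname{Cov}_{\mu_t}(w,U)|\le C\mu_t(\langle x\rangle^{q/2}|\nabla w|)$.*

*Proof.* Let $H=\beta(t)U+\omega|x|^2/2$ and $\Xi(x)=x\langle x\rangle^{q/2-1}$. In both cases $x\cdot\nabla H\ge c|x|^2-C$. So there is a ball $\mathbb B$, independent of $t\le T$, with
$$\Xi\cdot\nabla H-\nabla\cdot\Xi\ge c\langle x\rangle^{1+q/2}-C\mathbf 1_{\mathbb B}.$$
Let $\bar w$ be the Lebesgue mean of $w$ on $\mathbb B$. Multiplying by $|w-\bar w|$ and integrating by parts against $\mu_t$ gives
$$c\,\mu_t\big(\langle x\rangle^{1+q/2}|w-\bar w|\big)\le\mu_t\big(\langle x\rangle^{q/2}|\nabla w|\big)+C\int_{\mathbb B}|w-\bar w|\,d\mu_t.$$
The density of $\mu_t$ is bounded above and below on $\mathbb B$. By the $L^1$ Poincaré inequality on a ball, the last term is at most $C\mu_t(|\nabla w|)$. The lemma follows since $|U-\mu_t(U)|\le C\langle x\rangle^{1+q/2}$. ∎

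The next inequality is the main tool. It is deterministic and applies to any point cloud near $\mu_t$.

**Proposition 3.3.** *Let $\mu=\mu_t$, and let $\rho$ be a finitely supported probability measure with $\|\rho-\mu\|_{-2}\le1$. Let $0\le\delta\le\beta(T)$ and $\nu=e^{-\delta U}\rho/\rho(e^{-\delta U})$. Then, for all $R\ge1$,*
$$\mathcal W_2^2(\rho,\nu)\le C\delta\Big(R^{q/2}\|\rho-\mu\|_{-1}+R^q\|\rho-\mu\|_{-2}+\tau_R(\rho+\mu)+\delta R^q\rho(\langle x\rangle^6)\Big).$$

*Proof. Step 1: a smooth dual potential.* With $u$ as in (2.2), define
$$w(x)=\min_{z\in\mathbb R^d}\big(u^c(z)+2|x-z|^2\big).$$
The function $\varphi=u^c+|\cdot|^2$ is convex, and
$$w(x)+2|x|^2=\min_z\big(\varphi(z)+|z-2x|^2\big).$$
The right-hand side is a Moreau envelope, so it is convex in $x$ with an $8$-Lipschitz gradient. Thus $-4I\le\nabla^2w\le4I$ in the weak sense.

For $y\in S$ we have $u^c(z)\ge u(y)-|z-y|^2$, so $w(y)\ge u(y)$. For any $z$,
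$$u^c(z)\ge\sup_x\big(w(x)-2|x-z|^2\big)\ge w(z)+\sup_x\big(\nabla w(z)\cdot(x-z)-4|x-z|^2\big)=w(z)+\tfrac1{16}|\nabla w(z)|^2.$$
Inserting both facts in (2.2) gives
$$\mathcal W_2^2(\rho,\nu)\le(\nu-\rho)(w)-\tfrac1{16}\rho(|\nabla w|^2). \tag{3.1}$$

*Step 2: a bound on $w$.* Subtract a constant so that $w(0)=0$. The hypothesis gives $\rho(\langle x\rangle^2)\le C$. Hence $\rho(e^{-\delta U})\ge e^{-\delta\rho(U)}\ge c$ and $\nu\le C\rho$. Since the left-hand side of (3.1) is non-negative,
$$\tfrac12|\nabla w(0)|^2-C\le\rho(|\nabla w|^2)\le C\rho(|w|)\le C(1+|\nabla w(0)|).$$
Therefore $\|w\|_{(2)}\le C$.

*Step 3: comparison with $\mu$.* We have $(\nu-\rho)(w)=\operatorname{Cov}_\rho(w,e^{-\delta U})/\rho(e^{-\delta U})$ and $|e^{-\delta U}-1+\delta U|\le\delta^2U^2$. So
$$(\nu-\rho)(w)\le C\delta|\operatorname{Cov}_\rho(w,U)|+C\delta^2\rho(\langle x\rangle^6).$$
Apply (2.1) to $wU$ with $j=2$ and $p=q$, and use $\|w\|_{(2)}+\|U\|_{(2)}\le C$ for the product of the means. This gives
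$$|\operatorname{Cov}_\rho(w,U)-\operatorname{Cov}_\mu(w,U)|\le CR^q\|\rho-\mu\|_{-2}+C\tau_R(\rho+\mu).$$
The function $|\nabla w|$ is Lipschitz, with $\||\nabla w|\|_{(1)}\le C$. By Lemma 3.2,
$$|\operatorname{Cov}_\mu(w,U)|\le CR^{q/2}\mu(|\nabla w|)+C\tau_R(\mu)\le CR^{q/2}\big(\rho(|\nabla w|)+\|\rho-\mu\|_{-1}\big)+C\tau_R(\mu).$$
Finally, $C\delta R^{q/2}\rho(|\nabla w|)\le\frac1{16}\rho(|\nabla w|^2)+C'\delta^2R^q$, and the first term on the right cancels in (3.1). ∎

### 3.3 Propagation of the error

Let $\xi_k^i$ be the stochastic integral in (2.4) at time $t_{k+1}$, and let $\bar\xi_k^i$ be its largest modulus over $[t_k,t_{k+1}]$. Then $\xi^i_k\sim\mathcal N_{s_k}$, where $2h_k/\beta_{k+1}\le s_k^2\le2h_k/\beta_k$. By Doob's inequality, $\|\bar\xi_k^i\|_{L^p}\le C\sqrt p\,s_k$ for $p\ge2$. The next lemma is proved in Appendix A.

**Lemma 3.4.** *(i) Let $x=X_k^i$ and $\ell=|Y_k^i-x|+\bar\xi_k^i$. If $\|\psi\|_{(2)}\le1$, then*
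$$|X_{k+1}^i-Y_k^i-\xi_k^i-h_kb_{t_k}(x)|\le Ch_k(h_k\langle x\rangle+\ell), \tag{3.2}$$
$$|\psi(X_{k+1}^i)-\psi(Y_k^i+\xi_k^i)-h_kb_{t_k}(x)\cdot\nabla\psi(x)|\le Ch_k(\langle x\rangle+\ell)(h_k\langle x\rangle+\ell). \tag{3.3}$$
*Switching off the noise in (2.4) moves $X^i_{k+1}$ by at most $C\bar\xi^i_k$. If $\omega=0$, these constants depend only on $A$. If also $\nabla U(0)=\nabla\psi(0)=0$, then $\langle x\rangle$ may be replaced by $|x|$.*

*(ii) There is $c_0>0$ with $\mathbb E\gamma_k(e^{2c_0|x|^2})+m_k(e^{2c_0|x|^2})\le C$. If $\omega=0$, the constants depend only on $d,A,\beta(0),T$. The same holds for the initial law $g\mu_0$ with $g$ bounded, with constants depending also on $\sup g$.*

In particular, $\mathbb E\tau_R(\gamma_k+m_k)\le Ce^{-c_0R^2}$. We measure the error $\eta_k=\gamma_k-m_k$ by
$$F_k=\inf_{R\ge1}\Big(R^{q/2}\,\mathbb E\|\eta_k\|_{-1}+R^q\,\mathbb E\|\eta_k\|_{-2}+R^q\sqrt h+e^{-c_0R^2}\Big).$$
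We have $m_k(1)\ge c$ and $\rho_k-\mu_{t_k}=(\eta_k-\eta_k(1)\mu_{t_k})/z_k$. So there is $c_1>0$ such that
$$|\eta_k(1)|\le c_1\quad\Longrightarrow\quad z_k\ge c_1\ \text{ and }\ \|\rho_k-\mu_{t_k}\|_{-j}\le C\|\eta_k\|_{-j},\quad j=1,2. \tag{3.4}$$

**Lemma 3.5.** *We have $\mathbb E[z_{k+1}\mathcal C_k]\le Ch_kF_k$.*

*Proof.* By (2.6), $z_{k+1}|\rho_k-\nu_k|\le\delta_k(U+\rho_k(U))\gamma_k$. So (2.3) and Hölder's inequality give the crude bound
$$z_{k+1}\mathcal C_k\le4A\,\delta_k\,\gamma_k(\langle x\rangle^{2+q}). \tag{3.5}$$

Fix $R\ge1$ and a small constant $c_2$. If $\|\eta_k\|_{-2}\le c_2$, then (3.4) shows that Proposition 3.3 applies and that $\rho_k\le C\gamma_k$. Hence
$$z_{k+1}\mathcal C_k\le C\delta_k\Big(R^{q/2}\|\eta_k\|_{-1}+R^q\|\eta_k\|_{-2}+\tau_R(\gamma_k+m_k)+\delta_kR^q\gamma_k(\langle x\rangle^6)\Big).$$
If $\|\eta_k\|_{-2}>c_2$, then $\gamma_k(\langle x\rangle^2)\le C\|\eta_k\|_{-2}$, and the same bound follows by splitting (3.5) at $|x|=R$. Take expectations and use $\delta_k\le Ch_k$. ∎

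Next we write the dynamics as a perturbation of the Gaussian kernel
$$\mathcal K_k\psi(x)=\mathbb E\,\psi(e^{-\omega h_k/\beta_k}x+s_k\zeta).$$

**Lemma 3.6.** *We have $\eta_{k+1}(\psi)=\eta_k(\mathcal K_k\psi)+M_{k+1}(\psi)+r_k(\psi)$, where $\mathbb E\|r_k\|_{-2}\le Ch_kF_k$.*

*Proof.* All estimates are uniform over $\|\psi\|_{(2)}\le1$. Let $\psi^*=\psi*\mathcal N_{s_k}$, so that $|\psi^*-\psi|\le Ch_k$ and $|\nabla\psi^*-\nabla\psi|\le C\sqrt{h_k}$. Put
$$\mathcal A_k\psi=\psi^*+h_kb_{t_k}\cdot\nabla\psi-\delta_kU\psi.$$

For the particles, (3.3) gives
$$\mathbb E_k\psi(X^i_{k+1})=\psi^*(Y_k^i)+h_k(b_{t_k}\cdot\nabla\psi)(X_k^i)+O\big(|Y_k^i-X_k^i|^2+h_k^{3/2}\langle X_k^i\rangle^2\big).$$
Since $Y_k^i$ is a barycentre, $\psi^*(Y_k^i)$ differs from $\sum_jG_{ij}\psi^*(X_k^j)$ by at most $\sum_jG_{ij}|X_k^j-Y_k^i|^2$. Averaging over $i$ and using (2.5),
$$\mathbb E_k\rho_{k+1}(\psi)=\nu_k(\psi^*)+h_k\rho_k(b_{t_k}\cdot\nabla\psi)+O\big(\mathcal C_k+h_k^{3/2}\rho_k(\langle x\rangle^2)\big).$$
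Multiply by $z_{k+1}$, expand the exponential in (2.6), and use $0\le z_k-z_{k+1}\le\delta_k\gamma_k(U)$. This gives
$$\mathbb E_k\gamma_{k+1}(\psi)=\gamma_k(\mathcal A_k\psi)+O\big(z_{k+1}\mathcal C_k+h_k^{3/2}\gamma_k(\langle x\rangle^6)\big). \tag{3.6}$$

For the Gibbs curve, the density $\pi$ of $\mu_{t_k}$ satisfies $\|\pi*\mathcal N_s-\pi\|_{L^1}\le Cs\|\nabla\pi\|_{L^1}\le Cs$. Since $\Delta\psi$ is bounded, the heat equation gives
$$\mu_{t_k}(\psi^*-\psi)=\tfrac12s_k^2\,\mu_{t_k}(\Delta\psi)+O(s_k^3).$$
Also $\mu_{t_k}(\beta_k^{-1}\Delta\psi+b_{t_k}\cdot\nabla\psi)=0$ and $s_k^2=2h_k/\beta_k+O(h_k^2)$. Therefore
$$m_{k+1}(\psi)=m_k(e^{-\delta_kU}\psi)=m_k(\mathcal A_k\psi)+O(h_k^{3/2}). \tag{3.7}$$

Finally, Taylor's formula gives
$$\mathcal A_k\psi=\mathcal K_k\psi-h_k\nabla U\cdot\nabla\psi-\delta_kU\psi+O(h_k^{3/2}\langle x\rangle^2).$$
Apply (2.1) to $\nabla U\cdot\nabla\psi$ with $(j,p)=(1,q/2)$, and to $U\psi$ with $(j,p)=(2,q)$:
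$$|\eta_k(\nabla U\cdot\nabla\psi)|+|\eta_k(U\psi)|\le C\big(R^{q/2}\|\eta_k\|_{-1}+R^q\|\eta_k\|_{-2}+\tau_R(\eta_k)\big).$$
Subtract (3.7) from (3.6) and use Lemmas 3.4(ii) and 3.5. ∎

The sampling errors are handled by the next lemma, also proved in Appendix A.

**Lemma 3.7.** *Let $n^{-1/d_*}\le s\le1/3$, $L=\log(1/s)$ and $j\in\{1,2\}$. If $\|f\|_{(j)}\le1$, then*
$$|f-(\chi_Lf)*\mathcal N_s|\le CsL+C\langle x\rangle^2\mathbf 1_{|x|>L}.$$
*If a random finite signed measure $\mathcal M$ satisfies $\mathbb E|\mathcal M(e^{\mathrm i\kappa\cdot x})|^2\le Cn^{-1}e^{-cs^2|\kappa|^2}$ for all $\kappa\in\mathbb R^d$, then*
$$\mathbb E\sup_{\|f\|_{(j)}\le1}\mathcal M(\chi_Lf)\le C'sL^{d+3}.$$

*Proof of Theorem 3.1.* We may assume that $\varepsilon$ is small. Let $L=\log(1/\varepsilon)$.

*Step 1: Duhamel's formula.* Fix $N$ with $t_N\le T$, and let $\|f\|_{(j)}\le1$. Put $f_N=(\chi_Lf)*\mathcal N_\varepsilon$ and $f_k=\mathcal K_kf_{k+1}$. Then
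$$f_k(x)=\mathbb E(\chi_Lf)(\alpha_kx+\sigma_k\zeta),\qquad c\le\alpha_k\le1,\qquad c(\varepsilon^2+t_N-t_k)\le\sigma_k^2\le C.$$
Since $h\le\varepsilon^2$, we also have $\sigma_{k+1}^2\ge c(\varepsilon^2+t_N-t_k)$. So $\|f_{k+1}\|_{(2)}\le C$ if $j=2$. If $j=1$, placing one derivative on the Gaussian gives $\|f_{k+1}\|_{(2)}\le C(t_N-t_k)^{-1/2}$. By Lemma 3.6,
$$\eta_N(f_N)=\sum_{k\le N}M_k(f_k)+\sum_{k<N}r_k(f_{k+1}).$$

The first sum equals $\mathcal M(\chi_Lf)$ for a measure $\mathcal M$ with
$$\mathcal M(e^{\mathrm i\kappa\cdot x})=\sum_{k\le N}e^{-\sigma_k^2|\kappa|^2/2}M_k(e^{\mathrm i\alpha_k\kappa\cdot x}).$$
These terms are martingale differences. The particles are conditionally independent during one step, so (3.2) and Lemma 3.4(ii) give $\mathbb E|M_{k+1}(e^{\mathrm i\kappa\cdot x})|^2\le Ch_k|\kappa|^2/n$. Hence
$$\mathbb E|\mathcal M(e^{\mathrm i\kappa\cdot x})|^2\le\frac Cne^{-c\varepsilon^2|\kappa|^2}\Big(1+\sum_{k<N}h_k|\kappa|^2e^{-c(t_N-t_k)|\kappa|^2}\Big)\le\frac Cne^{-c\varepsilon^2|\kappa|^2}.$$
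Lemma 3.7 and the Gaussian tail bound now give
$$\mathbb E\|\eta_N\|_{-2}\le C\varepsilon L^{d+3}+C\sum_{k<N}h_kF_k,\qquad \mathbb E\|\eta_N\|_{-1}\le C\varepsilon L^{d+3}+C\sum_{k<N}\frac{h_kF_k}{\sqrt{t_N-t_k}}. \tag{3.8}$$

*Step 2: closing the estimate.* Fix $\theta_0\in(0,1)$ and $\Lambda>0$, and put $L_k=\theta_0e^{-\Lambda t_k}L$. We show by induction that $F_k\le e^{-L_k}$.

Assume this for $k<N$. By convexity of $t\mapsto e^{-\Lambda t}$,
$$F_k\le e^{-L_N}e^{-\Lambda L_N(t_N-t_k)}.$$
Comparing with integrals, the two sums in (3.8) are at most $e^{-L_N}/(\Lambda L_N)$ and $2e^{-L_N}/\sqrt{\Lambda L_N}$. Choose $R^2=2L_N/c_0$ in the definition of $F_N$. Then
$$e^{L_N}F_N\le C\varepsilon^{1-\theta_0}L^{d+4}+e^{-L_N}+C\big(\vartheta+\sqrt\vartheta\big),\qquad\vartheta:=\Lambda^{-1}L_N^{q/2-1},$$
with $C$ independent of $\Lambda$.

If $q=2$, choose $\Lambda$ so large that the last term is at most $1/2$. If $q<2$, that term tends to zero with $\varepsilon$ for every fixed $\Lambda>0$. In both cases the right-hand side is at most $1$ for small $\varepsilon$, uniformly in $N$. This completes the induction.

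Thus $\mathbb E\|\eta_k\|_{-j}\le\varepsilon^\theta$ with $\theta=\theta_0e^{-\Lambda T}$. The theorem follows from (3.4) and Markov's inequality for $|\eta_k(1)|$. ∎

## 4 Convergence to the global minimizer under fast cooling

The constants in Theorem 3.1 deteriorate as $T$ grows. We now show that a fixed population nevertheless suffices for all time.

**Assumption 2.** Assumption 1(a) holds, $U$ has a unique global minimizer $x^*$, and $\nabla^2U(x^*)$ is positive definite.

Nothing is assumed about the other critical points.

**Theorem 4.1.** *Under Assumption 2 there is $a_*>0$, depending only on $U$, with the following property. Let the schedule $\beta$ and the number $p\ge0$ satisfy*
$$\liminf_{t\to\infty}\beta'(t)>a_*,\qquad\liminf_{t\to\infty}\beta(t)/t^{1+p}>0.$$
*Then there are $C,\lambda,\theta,T>0$ such that the following holds for all $n$ and all update times with*
$$h_k\delta_k\le(1+t_k)^p. \tag{4.1}$$
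*There is an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-C\varepsilon^\theta$ on which $X_k^i\to x^*$ for every $i$. Moreover,*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,\frac1n\sum_i|X_k^i-x^*|^2\Big]\le C\Big(e^{-\lambda t_k}+\frac1{\beta(t_k/2)}\Big)\qquad\text{for }t_k\ge T, \tag{4.2}$$
*and $\sup_{k\ge0}\mathbb E[1\wedge\mathcal W_1(\rho_k,\mu_{t_k})]\to0$ as $\varepsilon\to0$.*

The choice $p=0$ is always available, so there is no upper limit on the cooling rate. If $\beta$ is a polynomial of degree $1+p$, then (4.1) holds for equidistant updates with small $h$. For an exponential schedule, (4.2) gives exponential convergence.

### 4.1 A convex Lyapunov function

Passing to barycentres can increase the mean of $U$, but it cannot increase the mean of a convex function. We therefore add to $U$ a convex penalty that the reweighting removes quickly.

Translate so that $x^*=0$. Choose $r>0$ such that $U$ is strongly convex on $\{|x|\le2r\}$, and put
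$$\Psi(x)=(|x|-r)_+^2,\qquad\Phi=U+A\Psi,\qquad S_k=\rho_k(\Phi).$$
The function $\Psi$ is convex, and $\nabla^2\Psi\ge I$ for $|x|\ge2r$. So $\Phi$ is convex with a Lipschitz gradient. Both $U$ and $\Phi$ are comparable to $|x|^2$.

For $|x|\le2r$ we have $\nabla\Psi\cdot\nabla U\ge0$ and $|\nabla U|^2\ge c|x|^2$. For $|x|\ge2r$ we have $\Psi\ge|x|^2/4$. Hence there are $\lambda,C_1>0$ with
$$\nabla\Phi\cdot\nabla U\ge4\lambda\Phi-C_1\Psi. \tag{4.3}$$
Set $U_*=\frac12\min_{|x|\ge r}U>0$ and $a_*=2C_1/(AU_*)$.

**Lemma 4.2.** *There are $h_*,S_*,C>0$, depending only on $U$, such that the following holds. If $h_k\le h_*$, $\delta_k\ge a_*h_k$ and $(1\vee h_k\delta_k)S_k\le S_*$, then*
$$\mathbb E_kS_{k+1}\le(1-2\lambda h_k)S_k+\frac{Ch_k}{\beta_k},\qquad\operatorname{Var}_kS_{k+1}\le\frac{Ch_k}{n\beta_k}\Big(S_k+\frac1{\beta_k}\Big).$$

*Proof.* Apply (3.3) to $\Phi$, with $|x|$ in place of $\langle x\rangle$. By Young's inequality, for small $h_*$ the error is at most $\lambda h_k\Phi(x)+Ch_k\ell^2$. By convexity, $\frac1n\sum_i\Phi(Y_k^i)\le\nu_k(\Phi)$. With (4.3) and (2.5), this gives
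$$\mathbb E_kS_{k+1}\le\nu_k(\Phi)-3\lambda h_kS_k+C_1h_k\rho_k(\Psi)+Ch_k\mathcal C_k+Ch_k/\beta_k. \tag{4.4}$$
We show that the reweighting absorbs the third and fourth terms.

Write $d\nu_k/d\rho_k=e^{-\delta_k(U-\bar u)}$. By Jensen's inequality, $0\le\bar u\le\rho_k(U)\le S_k$. Take $S_*\le U_*$ and $h_*\le1/(a_*U_*)$. On $\{\Psi>0\}$ the density is at most $e^{-a_*U_*h_k}\le1-a_*U_*h_k/2$. Hence
$$A\nu_k(\Psi)+C_1h_k\rho_k(\Psi)\le A\rho_k(\Psi). \tag{4.5}$$

Let $\Theta=\rho_k(U)-\nu_k(U)$. The measure $\rho_k-\nu_k$ has total mass zero and the sign of $U-\bar u$, so
$$\Theta=\int|U-\bar u|\,d|\rho_k-\nu_k|\ge0.$$
The two relative entropies between $\rho_k$ and $\nu_k$ sum to $\delta_k\Theta$. By Pinsker's inequality, $|\rho_k-\nu_k|$ has mass at most $\sqrt{\delta_k\Theta}$. So (2.3) gives
$$\mathcal C_k\le C\int U\,d|\rho_k-\nu_k|\le C\big(\Theta+S_k\sqrt{\delta_k\Theta}\big).$$
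For small $h_*$ and $S_*$, the fourth term in (4.4) is therefore at most
$$\Theta+Ch_k^2\delta_kS_k^2\le\Theta+\lambda h_kS_k.$$
Together with (4.5), this proves the first claim. It also shows that $\nu_k(\Phi)\le S_k$.

By Lemma 3.4(i), $\Phi(X_{k+1}^i)$ differs from its noise-free value by at most $C\bar\xi_k^i(|X_k^i|+|Y_k^i|+\bar\xi_k^i)$. The second claim follows from conditional independence and $\frac1n\sum_i(|X^i_k|^2+|Y_k^i|^2)\le CS_k$. ∎

### 4.2 Trapping in the global well

Put $\tilde S_k=(1+t_k)^pS_k$. The next statement does not depend on the initial law. Its proof is a supermartingale argument of Robbins–Siegmund type [17].

**Proposition 4.3.** *In the setting of Theorem 4.1, for every sufficiently large $K$ there are $T,C$ such that the following holds for small $h$. Let $k_0$ be the first index with $t_{k_0}\ge T$, and let $\mathcal G_0=\{\tilde S_{k_0}\le K/t_{k_0}\}$. There is an event $\mathcal G\subset\mathcal G_0$ with $\mathbb P(\mathcal G_0\setminus\mathcal G)\le C/n$ on which $S_k\to0$, and for which (4.2) holds.*

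*Proof.* Work on $\mathcal G_0$, and let $k_*$ be the first $k\ge k_0$ with $\tilde S_k>S_*$. For large $T$, Lemma 4.2 applies when $k_0\le k<k_*$, by (4.1). Also $(1+t_{k+1})^p\le(1+\lambda h_k)(1+t_k)^p$. So for these $k$,
$$\mathbb E_k\tilde S_{k+1}\le(1-\lambda h_k)\tilde S_k+\frac{C_2h_k}{t_k},\qquad\operatorname{Var}_k\tilde S_{k+1}\le\frac{C_2h_k}{nt_k}\Big(\tilde S_k+\frac1{t_k}\Big),$$
with $C_2$ independent of $K$ and $T$. Take $K\ge2C_2/\lambda$ and $T\ge\max(2/\lambda,2K/S_*)$. Then
$$(1-\lambda h_k)\frac K{t_k}+\frac{C_2h_k}{t_k}\le\frac K{t_{k+1}}.$$
So $J_k=(\tilde S_k-K/t_k)_+$ satisfies $J_{k_0}=0$ and
$$\mathbb E_kJ_{k+1}^2\le(1-\lambda h_k)^2J_k^2+\operatorname{Var}_k\tilde S_{k+1}\le\Big(1-\frac{\lambda h_k}2\Big)J_k^2+\frac{Ch_k}{nt_k^2}.$$
Since $\sum_{k\ge k_0}h_k/t_k^2\le C$, summation gives
$$\mathbb E_{k_0}\Big[J_{k\wedge k_*}^2+\frac\lambda2\sum_{k_0\le l<k\wedge k_*}h_lJ_l^2\Big]\le\frac Cn.$$
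As $J_{k_*}\ge S_*/2$, the event $\{k_*<\infty\}$ has conditional probability at most $C/n$. Let $\mathcal G=\mathcal G_0\cap\{k_*=\infty\}$.

The process $J^2_{k\wedge k_*}+\frac Cn\sum_{l\ge k}h_l/t_l^2$ is a non-negative supermartingale, so $J_k$ converges almost surely on $\mathcal G$. The limit is zero because $\sum h_lJ_l^2<\infty$ and $\sum h_l=\infty$. After discarding a null set, $S_k\to0$ on $\mathcal G$.

Finally, $e_k=\mathbb E[S_k;\mathcal G_0,k_*>k]$ satisfies $e_{k+1}\le(1-2\lambda h_k)e_k+Ch_k/\beta_k$. Iterating, and splitting the sum at time $t_k/2$, gives (4.2). ∎

*Proof of Theorem 4.1.* We may assume that $h$ is small. Since $U$ and $\Phi$ are comparable to $|x|^2$, comparison with Gaussian integrals gives $\mu_t(\Phi)\le C/\beta(t)$. Hence $(1+t)^p\mu_t(\Phi)\le C_3/t$ for all $t\ge1$.

Apply Proposition 4.3 with $K\ge2C_3$. Outside $\mathcal G_0$ we have $\|\rho_{k_0}-\mu_{t_{k_0}}\|_{-2}\ge c$. By Theorem 3.1 on $[0,T+1]$, this has probability at most $C\varepsilon^\theta$. Since $n$ is fixed, $S_k\to0$ means that every particle converges to $x^*$.

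For the last claim, let $T'\ge T$. By (4.2) and the bound on $\mu_t(\Phi)$, the supremum over $t_k\ge T'$ is at most $C\varepsilon^\theta$ plus a term that tends to zero as $T'\to\infty$. The supremum over $t_k\le T'$ tends to zero with $\varepsilon$ by Theorem 3.1. ∎

## 5 Controlled annealing at polynomial cost

The constant in Lemma 3.2 can be exponentially large at low temperature. When $n$ is large compared with $1/h$, we can avoid that lemma.

In this section Assumption 1(a) holds, and $0\le\beta'\le B$ on $[0,T]$ for some $B\ge1$. Each update consists of a single Euler–Maruyama step of length $h$. Put
$$\bar\varepsilon=\sqrt h+h^{-5/4}n^{-1/(2d+4)}.$$

**Theorem 5.1.** *There is $C$, depending only on $d,A,\beta(0),T$, such that*
$$\max_{t_k\le T}\mathbb E\|\rho_k-\mu_{t_k}\|_{\rm BL}\le CB^{(d+3)/2}\,\bar\varepsilon.$$

In fixed dimension, a given accuracy is thus reached with $n$ and $1/h$ polynomial in $B$ and in the inverse accuracy. Each update is a linear program with $n^2$ variables, so the total cost is polynomial as well.

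### 5.1 The error of the barycentric projection

The source of the estimate is that a convex function has a large subdifferential only on a small set; compare [5].

**Lemma 5.2.** *Let $D=\max_i|X_k^i|$, and let $\bar\rho$ be a convolution of a probability measure with $\mathcal N_s$. Then*
$$\frac1n\sum_{ij}G_{ij}|X_k^j-Y_k^i|\le C_d\,D\sqrt{\mathcal W_1(\rho_k,\bar\rho)/s}.$$

*Proof.* With $u$ from (2.2), the function $\varphi=(u^c+|\cdot|^2)/2$ is convex and $D$-Lipschitz. If $G_{ij}>0$, then $X_k^j\in\partial\varphi(X_k^i)$. So the left-hand side is at most $\rho_k(\operatorname{diam}\partial\varphi)$.

For $y,y'\in\partial\varphi(x)$ we have $\varphi(x+z)+\varphi(x-z)-2\varphi(x)\ge|(y-y')\cdot z|$. Averaging over $z\sim\mathcal N_\sigma$ gives
$$c\,\sigma\operatorname{diam}\partial\varphi\le\varphi*\mathcal N_\sigma-\varphi.$$
The right-hand side is $2D$-Lipschitz. Its integral against $\bar\rho$ is at most $CD\sigma^2/s$, because $|\nabla^2(\varphi*\mathcal N_s)|\le CD/s$. Hence
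$$\rho_k(\operatorname{diam}\partial\varphi)\le CD\big(\sigma/s+\mathcal W_1(\rho_k,\bar\rho)/\sigma\big).$$
Optimize over $\sigma$. ∎

Let $P_k$ be the transition kernel of (1.1) over time $h$ at the constant inverse temperature $\beta_{k+1}$. Let $Q_kf=e^{-\delta_kU}P_kf$, so that $m_kQ_k=m_{k+1}$.

**Proposition 5.3.** *Start the particles independently from a probability measure $g\mu_0$ with $g$ bounded, and let $m_k^g=(g\mu_0)Q_0\cdots Q_{k-1}$. For $t_N\le T$,*
$$\mathbb E\|\gamma_N-m_N^g\|_{\rm BL}\le CB^{3/2}\bar\varepsilon,$$
*where $C$ depends only on $d,A,\beta(0),T$ and $\sup g$.*

*Proof.* We may assume that $n$ is large. Let $|f|\le1$ and $\operatorname{Lip}f\le1$, and put $f_k=Q_k\cdots Q_{N-1}f$. If $(Z_l)$ is the Markov chain with kernels $P_l$, then
$$f_k(x)=\mathbb E\Big[f(Z_N)\exp\Big(-\sum_{k\le l<N}\delta_lU(Z_l)\Big)\,\Big|\,Z_k=x\Big].$$
For a fixed Brownian path, $Z_l$ is $e^{AT}$-Lipschitz in $x$. Since $U\ge0$ and $|\nabla^2U|\le A$, we have $|\nabla U|^2\le2AU$, so $\sqrt U$ is Lipschitz. Hence $(\sum_l\delta_lU(Z_l))^{1/2}$ is $C\sqrt B$-Lipschitz in $x$, and $\|f_k\|_{(1)}\le C\sqrt B$.

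Let $\bar\rho_{k+1}=\mathbb E_k\rho_{k+1}$. By (2.6), $\gamma_k(f_k)=z_{k+1}\nu_kP_k(f_{k+1})$. Telescoping gives
$$\|\gamma_N-m_N^g\|_{\rm BL}\le C\sqrt B\Big(\sum_{k\le N}\|M_k\|_{-1}+\sum_{k<N}z_{k+1}\mathcal W_1(\bar\rho_{k+1},\nu_kP_k)\Big). \tag{5.1}$$

We have $\mathbb E|M_k(e^{\mathrm i\kappa\cdot x})|^2\le1/n$. Apply Lemma 3.7 to $M_k*\mathcal N_s$ with $s=n^{-1/d_*}$, and use Lemma 3.4(ii) for the tails:
$$\mathbb E\|M_k\|_{-1}\le Cn^{-1/d_*}(\log n)^{d+3}. \tag{5.2}$$

For the second sum, draw $(i,j)$ with probability $G_{ij}/n$. Drive particle $i$ and the diffusion started at $X_k^j$ by the same Brownian motion. Their noise coefficients differ by at most $CBh$, so
$$\mathcal W_1(\bar\rho_{k+1},\nu_kP_k)\le\frac1n\sum_{ij}G_{ij}|X_k^j-Y_k^i|+Ah\sqrt{\mathcal C_k}+CBh^{3/2}\nu_k(\langle x\rangle). \tag{5.3}$$
Multiply by $z_{k+1}$ and take expectations. By (3.5), $\mathbb E[z_{k+1}\sqrt{\mathcal C_k}]\le C\sqrt{Bh}$. So the last two terms contribute at most $CBh^{3/2}$. For $k=0$, the first term contributes at most $C\sqrt{Bh}$, by (2.5).

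For $k\ge1$, the measure $\bar\rho_k$ is a convolution with $\mathcal N_{s_{k-1}}$, where $s_{k-1}^2\ge ch/B$. Also $z_k\mathcal W_1(\rho_k,\bar\rho_k)=\|M_k\|_{-1}$. Lemma 3.4(ii) gives $\mathbb E[z_ke^{2c_0D^2}]\le Cn$, and hence $\mathbb E[z_kD^2]\le C\log n$. By Lemma 5.2, Cauchy–Schwarz and (5.2), the first term in (5.3) contributes at most
$$C(B/h)^{1/4}n^{-1/(2d+4)}.$$
Summing the at most $T/h$ steps in (5.1) proves the claim. ∎

*Proof of Theorem 5.1.* Take $g=1$, so that $m_k^g=m_k$. Then
$$\rho_k-\mu_{t_k}=\frac{\eta_k-\eta_k(1)\rho_k}{m_k(1)}.$$
Since $U(x)\le A|x-x^*|^2/2$ for any global minimizer $x^*$, we have $m_k(1)\ge\mu_0(e^{-BTU})\ge cB^{-d/2}$. Apply Proposition 5.3. ∎

### 5.2 An exponential gain over uncontrolled annealing

**Example 5.4.** Let $U_0$ be an even potential on $\mathbb R$ satisfying Assumption 1(a). Suppose that it vanishes only at $\pm1$ and equals $(x-1)^2/2$ on $I=[\frac12,\frac32]$. Let $\phi\ge0$ be smooth, compactly supported in $(0,\infty)$, and equal to $1$ on $I$.

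The potentials $U=U_0+\phi/B$ satisfy Assumption 1(a) with one constant $A$. By Theorem 5.1, the algorithm follows their Gibbs curves from $\beta=1$ to $\beta=B$ in unit time, at a cost polynomial in $B$.

As $B\to\infty$, the Gibbs measure at $\beta=sB$ tends weakly to $(\boldsymbol\delta_{-1}+e^{-s}\boldsymbol\delta_1)/(1+e^{-s})$. Suppose that (1.1) is cooled from $B/2$ to $B$ in time $T_B$, by any schedule, and that its law is within a sufficiently small fixed BL-distance of the Gibbs measure at both ends. Then, with probability bounded below, it starts within $1/4$ of the point $1$ and later leaves $I$.

Let $f(x)=e^{B(x-1)^2/8}$. On $I$, for $\beta\ge B/2$,
$$\beta^{-1}f''-U'f'\le\big(\tfrac12-\tfrac B8(x-1)^2\big)f\le C.$$
By optional stopping, the probability in question is at most $(e^{B/128}+CT_B)e^{-B/32}$. Therefore $T_B\ge ce^{B/32}$ for large $B$.

### 5.3 Starting away from the Gibbs curve

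The Rastrigin experiment in [13] starts from a narrow Gaussian in a suboptimal well. Initial laws of this kind are covered by the next result.

**Corollary 5.5.** *In the setting of Theorem 4.1, start the particles independently from $g\mu_0$ with $g$ bounded. There are $T,C$ such that, if the updates up to time $T+1$ are single Euler–Maruyama steps of length $h$, then all particles converge to $x^*$ with probability at least $1-C\sqrt{\bar\varepsilon}$.*

*Proof.* We use time reversal, as in [8]. Since $P_k$ is reversible for $m_{k+1}$, we have $m_k^g=g_km_k$, where $g_k=P_{k-1}\cdots P_0g\le\sup g$. Moreover $\mu_{t_k}(g_k)=\mathbb Eg(Z)$. Here $Z$ is the endpoint of a Langevin diffusion started from $\mu_{t_k}$ and run through the inverse temperatures $\beta_k,\dots,\beta_1$.

Let $t_k\ge1$. By Assumption 1(a) and Itô's formula, the second moment of this diffusion is bounded uniformly in time, $k$ and $h$. One time unit before the end, it therefore lies in a fixed ball with probability at least $1/2$.

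During the last time unit, the inverse temperature lies in $[\beta(0),\beta(2)]$. From any point of the ball, the process without drift ends in $\{g\ge1/2\}$ with probability bounded below. By Girsanov's theorem, its law has bounded relative entropy with respect to that of the diffusion, so the same is true for the diffusion. Hence $\mu_{t_k}(g_k)\ge c$, and
$$\frac{m_k^g(\Phi)}{m_k^g(1)}\le C\mu_{t_k}(\Phi)\le\frac{C_4}{t_k(1+t_k)^p},$$
with $C_4$ independent of $k$ and $h$.

Apply Proposition 4.3 with $K\ge2C_4$; this fixes $T$. We may assume that $\bar\varepsilon$ is small. Truncating at radius $\bar\varepsilon^{-1/4}$, Proposition 5.3 and Lemma 3.4(ii) give
$$\mathbb E|(\gamma_{k_0}-m_{k_0}^g)(\Phi)|+\mathbb E|(\gamma_{k_0}-m_{k_0}^g)(1)|\le C\sqrt{\bar\varepsilon}.$$
Since $m_{k_0}^g(1)\ge c$, Markov's inequality gives $\mathbb P(\mathcal G_0)\ge1-C\sqrt{\bar\varepsilon}$. Finally, $1/n\le\sqrt{\bar\varepsilon}$. ∎

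**Remark 5.6** (Scope). The population sizes required by our bounds grow at least exponentially with $d$, and we claim no advantage over restarted local search. In case (a) of Theorem 3.1, the exponent $\theta$ may be very small. The proofs use the smoothing effect of the Brownian noise, so they do not cover the piecewise deterministic variant of the algorithm.

## A Deferred proofs

### A.1 Proof of Lemma 3.4

(i) We have $|b_s(x')-b_{t_k}(x)|\le C|x'-x|+C\omega h_k|x|$ for $s\in[t_k,t_{k+1}]$. Grönwall's inequality in (2.4) gives
$$\sup_{t_k\le t\le t_{k+1}}|X^i(t)-x|\le C\big(\ell+h_k|b_{t_k}(x)|+\omega h_k|x|\big).$$
The vector in (3.2) equals $\int_{t_k}^{t_{k+1}}\big(b_{\underline s}(X^i(\underline s))-b_{t_k}(x)\big)\,ds$, which proves (3.2). Grönwall's inequality also gives the comparison with the noise-free path.

Write $X_{k+1}^i=Y_k^i+\xi_k^i+e$, so that $|e|\le Ch_k(\langle x\rangle+\ell)$. Taylor's formula gives
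$$|\psi(X_{k+1}^i)-\psi(Y_k^i+\xi_k^i)-\nabla\psi(x)\cdot e|\le|e|(\ell+|e|).$$
With (3.2) and $|\nabla\psi(x)|\le C\langle x\rangle$, this proves (3.3). If $\omega=0$ and $\nabla U(0)=\nabla\psi(0)=0$, then $|b_{t_k}(x)|+|\nabla\psi(x)|\le C|x|$, which gives the stated improvement.

(ii) The bound for $m_k$ follows from $m_k\le\mu_0$. For $p\ge2$, let $I_k=(\mathbb E\gamma_k(|x|^p))^{1/p}$. The initial law has Gaussian tails, so $I_0\le C\sqrt p$.

Let $\|\cdot\|$ be the $L^p$ norm for the measure $z_{k+1}\mathbb P\otimes\operatorname{Unif}\{1,\dots,n\}$, which has mass at most one. Then $\|X_k\|\le I_k$. By Jensen's inequality and (2.6), also $\|Y_k\|\le I_k$.

For an independent Brownian motion $W$, Itô's formula and Hölder's inequality give
$$\frac d{ds}\|Y_k+W_s\|^p\le\frac{p(p+d)}2\|Y_k+W_s\|^{p-2}.$$
Hence $\|Y_k+\xi_k\|^2\le I_k^2+(p+d)s_k^2$. By (3.2),
$$I_{k+1}\le(I_k^2+Cph_k)^{1/2}+Ch_k(I_k+\sqrt p).$$
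So $I_{k+1}^2+p\le(1+Ch_k)(I_k^2+p)$, and $I_k\le C\sqrt p$ for $t_k\le T$, with $C$ independent of $p$. Expanding the exponential in a power series proves the claim. ∎

### A.2 Proof of Lemma 3.7

The first claim follows from $|f|\le C\langle x\rangle^2$ and $\operatorname{Lip}(\chi_Lf)\le CL$.

For the second, $\|\chi_Lf\|_{H^1(\mathbb R^d)}\le CL^{2+d/2}$. By Plancherel's theorem and Cauchy–Schwarz,
$$\mathbb E\sup_f\mathcal M(\chi_Lf)\le CL^{2+d/2}\Big(\frac1n\int\frac{e^{-cs^2|\kappa|^2}}{1+|\kappa|^2}\,d\kappa\Big)^{1/2}.$$
The integral is at most $CLs^{2-d_*}$, and $1/n\le s^{d_*}$. ∎
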